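# The Strata Hierarchy of Limit Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Limit-linear Datalog with stratified negation is a decidable rule language for numeric data analysis. Two strata already attain its full data complexity, so complexity gives no reason to use more. We ask whether further strata add expressive power, and show that each one does. For every $k$, there is a query on ordered datasets with just two integers $a$ and $b$ that is expressible with $k+1$ strata but not with $k$. The separation is unconditional and holds on average. If $a$ is drawn uniformly from a range that is large enough relative to $b$, then no program with $k$ strata beats a coin toss by more than $b^{-1+o(1)}$, and this exponent is optimal. We trace the hierarchy to a single feature of the language, multiplication by previously computed limit values. On ordered datasets with at most one integer per predicate and tuple of objects, every program that nests such multiplications to depth $d$ can be rewritten with $d+2$ strata, however much negation it uses.

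## 1 Introduction

Rule languages for data analysis must combine recursion with arithmetic, a combination that is undecidable unless restricted. *Limit Datalog* [Kaminski et al., 2017] restricts it by letting each derived numeric predicate record only an upper or a lower bound. In its decidable *limit-linear* fragment, a single rule can solve an integer program. For instance, if $\mathit{num}$ and $\mathit{den}$ each store a positive integer and $\mathit{gcd}$ is a $\mathsf{min}$ predicate, then the following rule computes their greatest common divisor:

$$\mathit{num}(a)\wedge \mathit{den}(b)\wedge(0<a\times m+b\times n)\to \mathit{gcd}(a\times m+b\times n).\tag{1}$$

Kaminski et al. [2018] added stratified negation. It lets a rule read the exact limit value $n$ of a predicate $R$ from a lower stratum, written $\lceil R(n)\rceil$. Their definition of limit-linearity also allows this value to serve as a coefficient, as in the following rule, which divides by it:

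$$\mathit{num}(a)\wedge\lceil R(n)\rceil\wedge(a\doteq n\times q+r)\wedge(0\le r<n)\to R'(r).\tag{2}$$

They proved that fact entailment is $\Delta_2^{\mathrm P}$-complete in data complexity, already for two strata. The language was later shown to capture $\Delta_2^{\mathrm P}$ on ordered datasets [Kaminski et al., 2022], and there are capture results for fragments and extensions as well [Kaminski et al., 2020; Berent et al., 2022]. These results belong to classical descriptive complexity, where the input is a finite relational structure. They do not determine what programs can do with arbitrary integers in the data.

In this paper, we ask whether a bounded number of strata suffices for all queries of the language. For plain Datalog, the answer is negative without an order [Kolaitis, 1991]. It is positive with an order, since negation on input predicates then captures polynomial time (see [Dantsin et al., 2001]). With function symbols, strata climb the arithmetical hierarchy [Apt and Blair, 1990]. Neither source of strictness is available here: our datasets are ordered, and all levels from the second onwards have the same data complexity.

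We show that the hierarchy is nevertheless strict at every level, even on ordered datasets with two integers (Theorem 7). The separating queries concern the sequence

$$b,\quad a\bmod b,\quad a\bmod(a\bmod b),\quad\dots,$$

which is known from the study of Pierce expansions [Erdős and Shallit, 1991]. Rule (2) computes one term per stratum. Rule (1) shortcuts the whole of Euclid's remainder sequence, but we prove that not one step of this sequence can be saved, even on average. Our lower bound applies to a more permissive measure than the number of strata, which we call *multiplicative depth*. We then show that the two measures differ by at most two on ordered *weighted* datasets, which have at most one integer per predicate and tuple of objects (Theorem 10).

Our main tool comes from Presburger arithmetic with one multiplicative parameter, where definable functions are eventually quasi-polynomial [Bogart et al., 2017]. Mansutti and Starchak [2025] give quantifier elimination for this logic, with size bounds for its existential fragment. The quasi-polynomial description fails for two parameters [Bogart et al., 2019], whereas our programs start with two and create new ones in every stratum. We therefore treat only $a$ as a parameter, and show that the periods remain polynomial in $b$ under any fixed quantifier prefix. This reduces each stratum to one question of the form "what is $a$ modulo $M$?".

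Full proofs are collected in the appendix.

## 2 Preliminaries

We recall the language of Kaminski et al. [2018].

**Syntax.** Terms denote either objects or integers, and numeric terms are built using $+$, $-$ and $\times$. An *object predicate* has only object positions. A *numeric predicate* has one numeric position, the last, and is either *ordinary* or a *limit predicate* of type $\mathsf{max}$ or $\mathsf{min}$. We put $\varepsilon_A=1$ if $A$ is $\mathsf{max}$ and $\varepsilon_A=-1$ if $A$ is $\mathsf{min}$.

A rule has an atom as its head. Its body is a conjunction of comparisons and of function-free atoms, possibly negated. Each object variable must occur in a positive body literal, and ordinary predicates occur in heads only as ground facts. We use $\doteq$ for equality of numeric terms, and abbreviate

$$A(\mathbf s,n)\wedge\mathsf{not}\,A(\mathbf s,n')\wedge(n'\doteq n+\varepsilon_A)$$

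by $\lceil A(\mathbf s,n)\rceil$. If a body contains this conjunction, then $n$ and $n'$ are *guarded by $A$*. A variable is *guarded* if it is guarded by a limit predicate or occurs in a positive ordinary literal.

A rule is *limit-linear* if each of its numeric terms has the form $s_0+\sum_{i\ge1}s_i\times m_i$, where

- the $m_i$ are distinct variables that occur in no ordinary literal;
- all variables of $s_0$ occur in positive ordinary literals; and
- the *coefficients* $s_1,s_2,\dots$ contain only guarded variables and no $+$.

In particular, every numeric variable of a negative ordinary literal also occurs in a positive one.

A *stratification* maps predicates to positive integers so that no body predicate is higher than the head predicate, and negated predicates are strictly lower. A program *has $k$ strata* if it has a stratification with values in $\{1,\dots,k\}$. Throughout, a *program* is a finite stratified set of limit-linear rules. We assume that programs mention no objects; a distinguished object can be supplied through a unary input predicate.

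**Semantics.** Interpretations are closed under the implication from $A(\mathbf o,k)$ to $A(\mathbf o,k')$, for each limit predicate $A$ and all $k,k'$ with $\varepsilon_Ak'\le\varepsilon_Ak$. The *materialisation* is obtained by taking, for each stratum in turn, the least interpretation of its predicates that satisfies its rules, with the lower strata held fixed.

**Queries.** A *schema* $\Sigma$ is a finite set of object and ordinary predicates, which programs do not use in heads. A *dataset* is a finite set of ground facts over $\Sigma$. It is *ordered* if the predicates $\mathit{first}$, $\mathit{next}$ and $\mathit{last}$ describe an enumeration of its nonempty set of objects. It is *weighted* if it has at most one fact $E(\mathbf o,k)$ for each ordinary predicate $E$ and tuple $\mathbf o$, as in the usual encoding of a weighted graph. A program $\mathcal P$ *accepts* a dataset $\mathcal D$ if the materialisation of $\mathcal P\cup\mathcal D$ contains the nullary fact $\mathit{goal}$. Two programs are *equivalent* on a class of datasets if they accept the same members of that class.

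## 3 Multiplicative Depth

A new stratum permits both negation of earlier results and multiplication by them. The following measure charges only for multiplication.

**Definition 1.** A *grading* of a program is a map $\rho$ from predicates to positive integers such that, in each rule with head predicate $A$,

- every body predicate $B$ satisfies $\rho(B)\le\rho(A)$; and
- every variable of a coefficient either occurs in a positive ordinary literal or is guarded by some $B$ with $\rho(B)<\rho(A)$.

The program *has (multiplicative) depth $d$* if it has a grading with values in $\{1,\dots,d\}$.

Every stratification is a grading, so a program with $k$ strata has depth $k$. A program that multiplies only by constants and input integers has depth 1, whatever its number of strata.

**Example 2.** For integers $a$ and $b\ge2$, let $r_0=b$. Let $r_{i+1}=a\bmod r_i$ if $r_i>0$, and $r_{i+1}=0$ otherwise. For $k\ge1$, the query $Q_k$ asks whether

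$$2r_k<r_{k-1}.$$

We fix any ordered dataset $\mathcal D_0$ without integers, such as $\{\mathit{first}(o),\mathit{last}(o)\}$, and encode the input as the ordered weighted dataset

$$\mathcal D(a,b)=\mathcal D_0\cup\{\mathit{num}(a),\mathit{den}(b)\}.$$

Let $R_1,\dots,R_{k-1}$ be $\mathsf{max}$ predicates, and let $\beta_i$ be the conjunction

$$\mathit{num}(a)\wedge\lceil R_{i-1}(n)\rceil\wedge(a\doteq n\times q+r)\wedge(0\le r<n),$$

where $\lceil R_0(n)\rceil$ stands for $\mathit{den}(n)$. Consider the rules

$$\beta_i\to R_i(r)\quad(1\le i<k),\qquad\qquad \beta_k\wedge(2\times r<n)\to\mathit{goal}.$$

If $r_{i-1}>0$, then $\beta_i$ holds exactly for $n=r_{i-1}$ and $r=r_i$. Otherwise, neither $\beta_i$ nor any later body holds. Hence this program, which has $k$ strata, expresses $Q_k$. ◁

To analyse arbitrary programs, we describe materialisations by vectors. First replace each object atom $B(\mathbf s)$ with $B\notin\Sigma$ by a $\mathsf{max}$ atom $B(\mathbf s,0)$. This affects neither strata nor depth, and acceptance is now signalled by $\mathit{goal}(0)$.

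A *cell* is a pair $(B,\mathbf o)$ of a limit predicate and a matching tuple of objects from the dataset. Giving the cell a *value* $v\in\mathbb Z\cup\{-\infty,+\infty\}$ means that $B(\mathbf o,k)$ holds exactly when $\varepsilon_Bk\le v$. The *true value* of a cell is its value in the materialisation. Cells inherit the grade and stratum of their predicate, and rules inherit those of their head.

Given a grading $\rho$ and a stratification $\lambda$, ordering predicates lexicographically by $(\rho,\lambda)$ gives another stratification. We may thus assume that each grade is a block of consecutive strata. We order cells by stratum, then by predicate, and then lexicographically by tuple. The following lemma is a form of the perfect model characterisation of Przymusinski [1988].

**Lemma 3.** *Give all cells of grade below $j$ their true values. Then the true values of the cells of grade $j$ form the lexicographically least vector that satisfies the rules of grade $j$, read as first-order sentences.*

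## 4 A Strict Hierarchy

We show in three steps that no program of depth $k$ can approximate $Q_{k+1}$.

*Step 1.* We bound the period of a function definable in Presburger arithmetic with one parameter. For formulas of fixed size, the bound is polynomial in their coefficients (Lemma 4).

*Step 2.* Applying this bound once per grade, we show that, for large $a$, a program of depth $k$ examines $a$ only modulo $k$ adaptively chosen numbers of magnitude $b^{O(1)}$ (Lemma 5).

*Step 3.* We show that these residues leave $r_{k+1}$ almost entirely undetermined (Lemma 6).

A *parametric formula* is a first-order formula over $\mathbb Z$ with atoms

$$p_0(t)+\textstyle\sum_i p_i(t)\,x_i\ge0,$$

where the $p_i$ are integer polynomials and the parameter $t$ is never quantified. Its *size* is at most $s$ if the degrees of its polynomials and its numbers of atoms, variables, connectives and quantifiers are all at most $s$. A polynomial or a parametric formula has *height* at most $H$ if all its integer coefficients have magnitude at most $H$.

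**Lemma 4.** *For each $s$ there is a constant $C$ with the following property. For each parametric formula $\varphi(\mathbf x)$ of size at most $s$ and height at most $H$, where $H\ge2$, there is a positive integer $M\le H^C$ such that each residue class $X$ modulo $M$ has a tuple $\mathbf f$ of integer polynomials satisfying these conditions:*

1. *their degrees are at most $C$ and their heights at most $H^C$; and*
2. *if $t\in X$, $t\ge H^C$, and $\varphi$ has exactly one solution at $t$, then this solution is $\mathbf f(t)/M$.*

Without the bounds, this follows from [Bogart et al., 2017]. We use the same ingredients: elimination in the style of Cooper [1972], bounded quantifiers [Goodrick, 2018], and expansion in base $t$ [Chen et al., 2012]. The expansion creates a case distinction over carries, with a number of cases that grows with $H$. Multiplying the periods of these cases would give a superpolynomial bound. We avoid this by observing that all cases use the same bounded set of linear forms in the digits.

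For the second step, fix $b\ge2$. A *residue tree for $b$ with $k$ rounds* is a tree whose nodes are residue classes $X$, each with a modulus $N_X$, such that

- the root, at level 0, is $\mathbb Z$ with modulus 1, and all leaves are at level $k$;
- the children of an inner node $X$ are all the classes contained in $X$ modulo one multiple of $N_X$; and
- the functions $r_0,\dots,r_j$ of $a$ are constant on each node at level $j$.

The last condition grants the tree everything that the program of Example 2 learns in $j$ strata.

**Lemma 5.** *For each program $\mathcal P$ of depth $k$, there is a constant $C$, depending also on $\mathcal D_0$, with the following property. Every $b\ge2$ has a residue tree with $k$ rounds and moduli at most $b^C$ such that, for each leaf $X$, program $\mathcal P$ gives the same answer on all $\mathcal D(a,b)$ with $a\in X$ and $a\ge b^C$.*

To get ahead of the sequence, a tree must choose a modulus that shares a large factor with $r_j$ before it knows $r_j$. This rarely succeeds, since a number of magnitude $b^{O(1)}$ has only $b^{o(1)}$ divisors.

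**Lemma 6.** *Fix $k$, $C$ and $\eta>0$. Consider any residue tree for $b$ with $k$ rounds and moduli at most $b^C$. For a leaf $X$, let $\pi(X)$ be the density within $X$ of those $a$ that satisfy $Q_{k+1}$. Then*

$$\sum_{X\text{ a leaf}}\frac1{N_X}\Bigl|\pi(X)-\frac12\Bigr|=O(b^{-1+\eta}),$$

*where the implied constant depends only on $k$, $C$ and $\eta$.*

Combining the last two lemmas gives our main result.

**Theorem 7.** *For each $k\ge1$, the query $Q_{k+1}$ is expressible with $k+1$ strata, but not with depth $k$, and hence not with $k$ strata.*

*Moreover, for each program $\mathcal P$ of depth $k$, each $\mathcal D_0$ and each $\eta>0$, there is a constant $C$ such that, for all $b\ge2$ and $N\ge b^C$, and for $a$ uniform in $\{1,\dots,N\}$,*

$$\Bigl|\Pr\bigl[\mathcal P\text{ answers }Q_{k+1}\text{ correctly on }\mathcal D(a,b)\bigr]-\frac12\Bigr|\le C\,b^{-1+\eta}.$$

For instance, if $b$ is any $\ell$-bit number and $a$ is uniform in $\{1,\dots,2^{\ell^2}\}$, then the advantage over a coin toss is at most $2^{-\ell+o(\ell)}$. Furthermore, $\mathcal D_0$ is arbitrary. Hence no program at all expresses the polynomial-time query that asks $Q_n$ on datasets with $n$ objects.

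Neither the exponent nor the number of integers in Theorem 7 can be improved.

**Proposition 8.**

1. *For each $k\ge1$, some program with one stratum answers $Q_{k+1}$ correctly, for infinitely many $b$, on a set of $a$ of density at least $\frac12+\frac1{2b}$.*
2. *For fixed $\mathcal D_0$, every program is equivalent to a program with one stratum on the datasets $\mathcal D_0\cup\{\mathit{num}(a)\}$ with $a\in\mathbb Z$.*

## 5 A Normal Form

Theorem 7 shows that additional negation cannot replace a level of multiplication. We now show that, on ordered weighted datasets, the levels of multiplication account for all but two of the strata that a query needs. We start with a bound on true values. It is a variant of the bound of Kaminski et al. [2018] for positive programs, with the dependence on the input integers made explicit.

**Lemma 9.** *For each program there is a positive integer $c$ with the following property. On each ordered weighted dataset with $n$ objects and integers of magnitude at most $H$, where $H\ge2$, all finite true values have magnitude less than $H^{cn^c}$.*

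We can therefore write the values of one grade as the digits of a single integer. By Lemma 3, the correct integer is the least one that violates no rule. One stratum can find it by counting upwards for as long as it sees a violation. Kaminski et al. [2018] use such a counter to find a least satisfying assignment in their hardness proof. Here it evaluates all strata of a grade at once.

The next grade needs the digits as coefficients. Digits are not monotone in the counter, but each digit is the difference of two quantities that are. These can be computed alongside the counter, so decoding needs no stratum of its own. One initial stratum computes the place values, and one final stratum reads off the answer.

**Theorem 10.** *On ordered weighted datasets, every program of depth $d$ is equivalent to a program with $d+2$ strata.*

Let $\mathrm{Strata}_k$ and $\mathrm{Depth}_k$ be the classes of Boolean queries on ordered weighted datasets that are expressible with $k$ strata and with depth $k$, respectively. Theorems 7 and 10 relate them as follows.

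**Corollary 11.** *For each $k\ge1$,*

$$\mathrm{Strata}_k\subseteq\mathrm{Depth}_k\subseteq\mathrm{Strata}_{k+2}\qquad\text{and}\qquad\mathrm{Strata}_{k+1}\not\subseteq\mathrm{Depth}_k.$$

*In particular, both hierarchies are strict at every level.*

Finally, the hierarchy is infinite only because integers can be long compared with the number of objects. When tuples of objects can index all input bits, the usual capturing argument applies.

**Proposition 12.** *For each program and each positive integer $c$, there is a program with four strata that is equivalent to it on all ordered weighted datasets whose integers have magnitude less than $2^{n^c}$, where $n$ is the number of objects.*

## 6 Conclusion and Future Work

We have shown that every additional stratum increases the expressive power of limit-linear Datalog on numeric data, although data complexity stops growing at two strata. On ordered weighted datasets, the number of strata that a query needs is its least multiplicative depth, up to an additive two.

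Several questions remain. First, we do not know whether $d+2$ in Theorem 10 can be lowered to $d+1$. Second, our lower bound fixes the objects and lets the integers grow, while Proposition 12 covers integers of polynomial length. We do not know at which length the hierarchy becomes infinite. Finally, our normal form does not preserve the tractable type-consistent fragment of Kaminski et al. [2018], whose expressive power on numeric data deserves separate study.

## References

- K. R. Apt and H. A. Blair. Arithmetic classification of perfect models of stratified programs. *Fundam. Inform.*, 13, 1990.
- L. Berent, M. Nissl, and E. Sallinger. Complexity of arithmetic in Warded Datalog±. arXiv:2202.05086, 2022.
- T. Bogart, J. Goodrick, and K. Woods. Parametric Presburger arithmetic: logic, combinatorics, and quasi-polynomial behavior. *Discrete Analysis*, 2017.
- T. Bogart, J. Goodrick, D. Nguyen, and K. Woods. Parametric Presburger arithmetic: complexity of counting and quantifier elimination. *Math. Log. Q.*, 65, 2019.
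- S. Chen, N. Li, and S. V. Sam. Generalized Ehrhart polynomials. *Trans. Amer. Math. Soc.*, 364, 2012.
- D. C. Cooper. Theorem proving in arithmetic without multiplication. *Machine Intelligence*, 7, 1972.
- E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 33, 2001.
- P. Erdős and J. O. Shallit. New bounds on the length of finite Pierce and Engel series. *Sém. Théor. Nombres Bordeaux*, 3, 1991.
- J. Goodrick. Bounding quantification in parametric expansions of Presburger arithmetic. *Arch. Math. Logic*, 57, 2018.
- G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 5th edition, 1979.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Foundations of declarative data analysis using limit Datalog programs. In *IJCAI*, 2017.
- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, B. Motik, and I. Horrocks. Stratified negation in limit Datalog programs. In *IJCAI*, 2018. Version with proofs: arXiv:1804.09473.
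- M. Kaminski, B. Cuenca Grau, E. V. Kostylev, and I. Horrocks. Complexity and expressive power of disjunction and negation in limit Datalog. In *AAAI*, 2020.
- M. Kaminski, E. V. Kostylev, B. Cuenca Grau, B. Motik, and I. Horrocks. The complexity and expressive power of limit Datalog. *J. ACM*, 69(1), 2022.
- P. G. Kolaitis. The expressive power of stratified logic programs. *Inf. Comput.*, 90, 1991.
- M. W. Krentel. The complexity of optimization problems. *J. Comput. Syst. Sci.*, 36, 1988.
- A. Mansutti and M. R. Starchak. One-parametric Presburger arithmetic has quantifier elimination. In *MFCS*, 2025.
- T. C. Przymusinski. On the declarative semantics of deductive databases and logic programs. In *Foundations of Deductive Databases and Logic Programming*. Morgan Kaufmann, 1988.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

## A Proofs for Section 3

**Proof of Lemma 3.** The vector $\mathbf v$ of true values satisfies the rules. Let $\mathbf w\ne\mathbf v$ satisfy them too, and consider the lowest stratum on which the two vectors differ. They agree on all lower strata, and $\mathbf v$ gives the least interpretation of this stratum that satisfies its rules. Hence $\mathbf v\le\mathbf w$ pointwise on this stratum, so $\mathbf v$ is smaller at the first cell where the vectors differ. ∎

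We also record how rules become linear once the lower grades are known. An *instance* of a rule of grade $j$ is obtained in two stages.

First, replace each object variable by an object of the dataset, and each variable of a positive ordinary literal by an integer occurring in the program or dataset. Any other replacement would falsify the body. All object and ordinary literals are now ground.

Second, every variable remaining in a coefficient is the variable $n$ or $n'$ of a conjunction $\lceil B(\mathbf o,n)\rceil$ with $\rho(B)<j$. Let $v$ be the value of $(B,\mathbf o)$ if this is finite, and $0$ otherwise. The conjunction can hold only if the value is finite and

$$n=\varepsilon_Bv,\qquad n'=\varepsilon_B(v+1).\tag{3}$$

Substitute (3) into the coefficients, keeping the conjunction in the body.

A rule holds exactly when all its instances hold, and the terms of an instance are linear in its remaining variables.

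## B Proofs for Section 4

We need a version of Cooper's elimination that counts linear forms rather than atoms.

**Definition B.1.** Let $s\ge1$ and $K\ge2$ be integers. A set $S\subseteq\mathbb Z^q\times\mathbb Z$ with coordinates $(\mathbf x,t)$ is *$(s,K)$-tame* if there are

- a modulus $m$ with $1\le m\le K$, and
- a set $\Lambda$ of at most $s$ homogeneous linear forms in $\mathbf x$, with integer coefficients of magnitude at most $K$,

such that membership in $S$ is determined by $(\mathbf x,t)\bmod m$ together with the signs, in $\{-,0,+\}$, of the *tests*

$$\ell(\mathbf x)+et+f\qquad(\ell\in\Lambda;\ e,f\in\mathbb Z;\ |e|,|f|\le K).$$

Boolean combinations of tame sets with the same $m$ and $\Lambda$ are tame with the same parameters. For sets without a coordinate $t$, we add a dummy coordinate and evaluate at $t=0$.

**Lemma B.2.** *Let $S$ be $(s,K)$-tame with coordinates $(y,\mathbf x,t)$. There are a positive integer $\delta\le K^s$ and a finite set $\Gamma$ of affine functions $\gamma(\mathbf x,t)$ such that*

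1. *each $\delta\gamma$ has integer coefficients of magnitude at most $K^{s+3}$;*
2. *if $(y,\mathbf x,t)\in S$ for some $y$, then $(\gamma(\mathbf x,t),\mathbf x,t)\in S$ for some $\gamma\in\Gamma$; and*
3. *the sets $S_\gamma=\{(\mathbf x,t):(\gamma(\mathbf x,t),\mathbf x,t)\in S\}$ are $((s+1)^2,K^{s+4})$-tame, with a common modulus and a common set of forms.*

*Consequently, quantifying $y$ existentially or universally yields an $((s+1)^2,K^{s+4})$-tame set.*

**Proof.** Add the form $y$ to $\Lambda$. Let $\delta$ be the product of the numbers $|\alpha|$ over all forms $\alpha y+\ell(\mathbf x)$ in $\Lambda$ with $\alpha\ne0$. For each such form, put into $\Gamma$ the functions

$$\gamma=-\frac{\ell(\mathbf x)+et+f}{\alpha}\qquad(e,f\in\mathbb Z;\ |e|\le K;\ |f|\le K+K^2).$$

Claim 1 is immediate.

For Claim 2, fix $(\mathbf x,t)$, and let $y$ be a witness that is not the value of any $\gamma\in\Gamma$. Then every test with $\alpha\ne0$ has magnitude greater than $K^2\ge|\alpha|m$. Replacing $y$ by $y\pm m$ therefore changes no sign and no residue, and gives another witness. The integers $0,\dots,m-1$ are values of constant functions in $\Gamma$. Moving towards them in steps of $m$, we must reach a witness of the required form.

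For Claim 3, fix $\gamma$ as displayed above. Whether $\gamma(\mathbf x,t)$ is an integer, and if so its residue modulo $m$, depend only on $(\mathbf x,t)\bmod\delta m$. Substituting $\gamma$ for $y$ in a test $\alpha'y+\ell'(\mathbf x)+e't+f'$ and multiplying by $\alpha$ gives

$$(\alpha\ell'-\alpha'\ell)(\mathbf x)+(\alpha e'-\alpha'e)\,t+(\alpha f'-\alpha'f).$$

All coefficients here have magnitude at most $2K^2+K^3\le K^4$. Over all $\gamma$ and all tests, at most $(s+1)^2$ forms $\alpha\ell'-\alpha'\ell$ occur. Finally, $\delta m\le K^{s+1}$.

The existential projection of $S$ is $\bigcup_\gamma S_\gamma$, and the universal case follows by complementation. ∎

**Proof of Lemma 4.** All implied constants depend only on $s$. It suffices to treat one free variable, since we can quantify the others existentially and multiply the moduli obtained for the different coordinates. By conjoining a uniqueness condition, we may assume that $\varphi(x_1)$ has at most one solution for each $t$. Write it in prenex form, with quantified variables $x_2,\dots,x_q$ in this order. We consider only $t\ge H$.

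*Bounding the variables.* Fix $t$. Then $\varphi$ is an ordinary Presburger formula with $O(1)$ atoms and coefficients of magnitude at most $t^{O(1)}$. By Lemma B.2, each subformula obtained by removing an initial segment of the quantifiers defines an $(O(1),t^{O(1)})$-tame set, and so does its negation.

Suppose that $x_1,\dots,x_{i-1}$ have magnitude at most $t^{O(1)}$. By Claims 1 and 2, if there is a witness or a counterexample for $x_i$, then there is one of magnitude at most $t^{O(1)}$. For $i=1$, the same argument bounds the unique solution. We can thus choose constants $D_1,\dots,D_q$ successively, independently of $t$ and $H$, so that restricting each $x_i$ to

$$-t^{D_i}\le x_i<t^{D_i+1}-t^{D_i}$$

does not change the solution set. Each integer in this range has a unique representation

$$x_i=-t^{D_i}+\sum_{j=0}^{D_i}y_{ij}\,t^j,\qquad 0\le y_{ij}<t.$$

Replace $x_i$ by its digits $y_{ij}$, restricted to these bounds.

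*Removing multiplication by $t$.* Each atom now has the form

$$\sum_{j=0}^{E}t^j\bigl(\ell_j(\mathbf y)+f_j\bigr)\ge0.\tag{4}$$

Here $E=O(1)$, and the homogeneous forms $\ell_j$ and the integers $f_j$ are independent of $t$ and have coefficients $O(H)$. So there is an integer $R=O(H)$ such that $|\ell_j(\mathbf y)+f_j|\le Rt$ whenever the digits are within their bounds. Define carries by

$$\kappa_0=0,\qquad\kappa_{j+1}=\left\lfloor\frac{\ell_j(\mathbf y)+f_j+\kappa_j}{t}\right\rfloor.$$

Since $t\ge2$, induction gives $|\kappa_j|\le2R$. The sum in (4) equals $\kappa_{E+1}t^{E+1}$ plus an integer in $[0,t^{E+1})$, so (4) holds exactly when $\kappa_{E+1}\ge0$. Hence (4) is equivalent to the disjunction of the formulas

$$\bigwedge_{j=0}^{E}\Bigl(\kappa_{j+1}\,t\le\ell_j(\mathbf y)+f_j+\kappa_j<(\kappa_{j+1}+1)\,t\Bigr)$$

over all integer sequences with $\kappa_0=0$, $|\kappa_j|\le 2R$ and $\kappa_{E+1}\ge0$.

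The carries affect only the coefficient of $t$ and the constant term. All disjuncts of all atoms, together with the bounds on the digits, therefore involve only $O(1)$ homogeneous forms in $\mathbf y$. We have obtained one Presburger formula, correct for all $t\ge H$, in which $t$ is an ordinary free variable. It has $O(1)$ quantifiers, and its matrix defines an $(O(1),O(H))$-tame set.

*Reading off the digits.* Fix a digit $y=y_{1j}$ of $x_1$, and quantify the other digits of $x_1$ existentially. Applying Lemma B.2 a bounded number of times gives an $(O(1),H^{O(1)})$-tame set $S$ of pairs $(y,t)$. For $t\ge H$, we have $(y,t)\in S$ exactly when $\varphi$ has a solution at $t$ and $y$ is its $j$-th digit.

Apply Lemma B.2 once more, obtaining $\delta_j$ and $\Gamma$. The sets $S_\gamma\subseteq\mathbb Z$ are $(O(1),K')$-tame for some $K'=H^{O(1)}$, with a common modulus $m_j$. Their tests have the form $et+f$, so the signs are constant for $t>K'$. Hence each $S_\gamma$ contains either all or none of the numbers $t>K'$ in a given class modulo $m_j$. By Claim 2, on each such class a single $\gamma_j\in\Gamma$ gives the digit whenever $t>\max(K',H)$ and a solution exists.

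Let $M=\prod_j\delta_jm_j$, which is at most $H^{O(1)}$. On each class modulo $M$, the polynomial

$$f(t)=M\Bigl(-t^{D_1}+\sum_{j=0}^{D_1}\gamma_j(t)\,t^j\Bigr)$$

has integer coefficients, degree $O(1)$ and height $H^{O(1)}$. It satisfies the second condition of the lemma for large enough $C$. ∎

**Proof of Lemma 5.** All implied constants depend only on $\mathcal P$ and $\mathcal D_0$. The set of cells does not depend on $a$ or $b$. Encode the values $-\infty$, $v\in\mathbb Z$ and $+\infty$ by the pairs $(-1,0)$, $(0,v)$ and $(1,0)$, respectively. The order on values becomes the lexicographic order on pairs. If the cell $(B,\mathbf o)$ is encoded by $(\sigma,v)$, then an atom $B(\mathbf o,s)$ holds exactly when

$$\sigma=1\ \vee\ (\sigma=0\wedge\varepsilon_Bs\le v).$$

Form the instances of all rules of grade $j$ as in Appendix A, treating $a$, $b$ and the pairs of lower grades as symbols. Object literals become truth values. Ordinary literals become Boolean combinations of equalities between $a$, $b$ and integers of $\mathcal P$.

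Let $\Phi_j$ be the first-order formula stating that the pairs of grade $j$ encode a vector that satisfies the universal closures of these instances, and that no lexicographically smaller vector does so. Its atoms are linear in its free and quantified variables. Their coefficients are fixed integer polynomials in $a$, $b$ and the pairs of lower grades. By Lemma 3, if the latter encode true values, then the unique solution of $\Phi_j$ encodes the true values of grade $j$.

We build the tree level by level, maintaining the following invariant.

> For each node $X$ at level $j$, we have $N_X\le b^{O(1)}$. For all $a\in X$ above a threshold $b^{O(1)}$, each component of each true pair of grade at most $j$ equals $f(a)/N_X$, where $f$ is an integer polynomial of degree $O(1)$ and height $b^{O(1)}$ that depends on $b$ and $X$ but not on $a$.

The invariant holds trivially at the root. Let $X$ be a node at level $j-1$. In $\Phi_j$, substitute $t$ for $a$, the given number for $b$, and the expressions $f(t)/N_X$ for the lower pairs. Clear denominators by multiplying each atom by a fixed power of $N_X$. The result is a parametric formula of size $O(1)$ and height $b^{O(1)}$. For $t=a\in X$ above the threshold, its unique solution consists of the true pairs of grade $j$.

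Lemma 4 gives a modulus $M\le b^{O(1)}$ for this formula. Since $r_{j-1}$ is constant on $X$, we can give the children of $X$ the modulus

$$N_X\cdot M\cdot\max(1,r_{j-1}).$$

Then $r_j$ is constant on each child. Each child also lies in one class modulo $M$, so Lemma 4 re-establishes the invariant after the polynomials are rescaled to the new denominator. As there are only $k$ levels, all exponents remain bounded independently of $b$.

On a leaf, consider the first component of the pair for $\mathit{goal}$. Above the threshold, it is a polynomial in $a$ that takes a value in $\{-1,0\}$ at infinitely many points. It is therefore constant, and it determines whether $\mathcal P$ accepts. ∎

**Proof of Lemma 6.** For a node $X$ at level $j$, let

$$L(X)=\frac{r_j}{\gcd(r_j,N_X)}\ \text{ if }r_j>0,\qquad L(X)=1\ \text{ if }r_j=0.$$

As $a$ ranges over $X$, the number $r_{j+1}$ is equidistributed on a set $V(X)\subseteq\{0,\dots,b\}$ of size $L(X)$. If $r_j=0$, then $V(X)=\{0\}$. Otherwise, $V(X)$ consists of the integers in $[0,r_j)$ that lie in one class modulo $\gcd(r_j,N_X)$.

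Choose a path $X_0,\dots,X_k$ from the root by picking each child uniformly. A leaf $X$ is then reached with probability $1/N_X$. Condition on $X_j=X$, and let $N'$ be the common modulus of the children of $X$. Writing $\tau$ for the number of divisors, we have

$$\mathbb E\left[\frac1{L(X_{j+1})}\,\middle|\,X_j=X\right]\le\frac1{L(X)}\left(1+\sum_{x=1}^{b}\frac{\gcd(x,N')}{x}\right)\le\frac{1+\tau(N')(1+\ln b)}{L(X)}.$$

The first inequality extends the sum over $V(X)$ to $\{0,\dots,b\}$. For the second, write $x=gy$ with $g=\gcd(x,N')$. The summand is then $1/y$, so each divisor $g$ of $N'$ contributes at most $1+\ln b$.

The divisor bound states that $\tau(N)=O(N^\theta)$ for every $\theta>0$ [Hardy and Wright, 1979, Theorem 315]. Since $N'\le b^C$, the last numerator is $O(b^{\eta/k})$. Starting from $L(X_0)=b$, we obtain

$$\mathbb E\bigl[1/L(X_k)\bigr]=O(b^{-1+\eta}).$$

It remains to show that $|\pi(X)-\frac12|\le1/L(X)$ for every leaf $X$. This is trivial if $r_k=0$. Otherwise, write $L=L(X)$ and $r_k=gL$. Then $V(X)=\{u+gi:0\le i<L\}$ for some $u$ with $0\le u<g$. The query holds exactly when $i<L/2-u/g$. The number of such $i$ is $\lceil L/2-u/g\rceil$, which is within 1 of $L/2$. ∎

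**Proof of Theorem 7.** Example 2 gives a program with $k+1$ strata. For the lower bound, take the tree from Lemma 5, and call its constant $C_0$. On a leaf $X$, the answer of $\mathcal P$ is constant for $a\ge b^{C_0}$, so it is correct with density $\pi(X)$ or $1-\pi(X)$. By Lemma 6, the overall density of correct answers is $\frac12+O(b^{-1+\eta})$.

To pass to a finite range, split each leaf $X$ into classes modulo $N_X\max(1,r_k)$. The query $Q_{k+1}$ is constant on each resulting class. These classes partition $\mathbb Z$ and have moduli at most $b^{C_0+1}$, so there are at most $b^{C_0+1}$ of them. The number of elements of a class in $\{1,\dots,N\}$ differs by at most 1 from $N$ times its density. Hence the probability of a correct answer differs from the density of correct answers by at most

$$\frac{b^{C_0+1}+b^{C_0}}{N},$$

which is at most $1/b$ when $N\ge b^{C_0+3}$. This proves the stated inequality. For large $b$, the inequality forces $\mathcal P$ to err on some input, so $\mathcal P$ does not express $Q_{k+1}$. ∎

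**Proof of Proposition 8.** For the first claim, consider the program that accepts nothing and the program

$$\mathit{num}(a)\wedge\mathit{den}(b)\wedge(a\doteq b\times q+r)\wedge(0<r<b)\to\mathit{goal}.$$

For a given $b$, let $p$ be the density of those $a$ that satisfy $Q_{k+1}$. Since $Q_{k+1}$ fails whenever $b$ divides $a$, the two programs are correct with densities $1-p$ and $p+1/b$. These sum to $1+1/b$. So for each $b$ one of the programs meets the bound, and one of them does so for infinitely many $b$.

For the second claim, apply Lemma 5 with $b=2$ and with a fresh predicate in the role of $\mathit{den}$. The tree is finite, so the answer is periodic in $a$ for large positive $a$. The same construction, with $-t$ substituted for $a$ and the remainders ignored, gives periodicity for large negative $a$. The accepted integers therefore form a finite union of sets $\{u+vm:m\ge0\}$ with $u,v\in\mathbb Z$. Each such set is defined by the rule

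$$\mathit{num}(a)\wedge(a\doteq u+v\times m)\wedge(0\le m)\to\mathit{goal}.$$

These rules form a program with one stratum. ∎

## C Proofs for Section 5

We use the following result [Schrijver, 1986, Theorem 17.1]. Let $A\mathbf z\le\mathbf c$ be an integer system in $N$ variables, and let $\Delta$ be the largest magnitude of a subdeterminant of $[A\ \mathbf c]$. Then the convex hull of its integer solutions is $\operatorname{conv}(U)+\operatorname{cone}(V)$, for finite sets $U$ and $V$ of integer vectors with entries of magnitude at most $(N+1)\Delta$. In particular, if a linear function has a minimum over the integer solutions, then it attains this minimum in $U$.

**Proof of Lemma 9.** Consider one stratum. Let $K\ge2$ bound the magnitudes of all integers in the program and dataset, and of all finite true values of lower strata. We show that the finite true values of this stratum have magnitude at most $K^{\mathrm{poly}(n)}$. Since the number of strata is fixed, the lemma follows by induction.

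Fix the cells of lower strata, and the cells of this stratum whose true value is infinite, at their true values. Let $\mathbf v^*$ be the vector of true values of the remaining cells. It is the pointwise least integer vector that satisfies all instances of the rules of this stratum. A weighted dataset contains only $\mathrm{poly}(n)$ integers, so there are $\mathrm{poly}(n)$ instances.

Each instance is a universal Presburger formula with $O(1)$ atoms and variables, and with coefficients of magnitude $K^{O(1)}$. By Lemma B.2, it defines an $(O(1),K')$-tame set in $O(1)$ coordinates, where $K'=K^{O(1)}$. Let $m$ and $\Lambda$ be the modulus and forms of this set. For each of its coordinates, impose the constraint $v_i=my_i+(v_i^*\bmod m)$ with a fresh variable $y_i$. For each $\ell\in\Lambda$, impose

- $\ell(\mathbf v)=\ell(\mathbf v^*)$ if $|\ell(\mathbf v^*)|\le K'$;
- $\ell(\mathbf v)\ge K'+1$ if $\ell(\mathbf v^*)>K'$; and
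- $\ell(\mathbf v)\le-K'-1$ otherwise.

These constraints hold for $\mathbf v^*$ with suitable $y_i$. They fix all relevant residues and signs, so they imply the instance.

Together, the constraints for all instances form a system with $\mathrm{poly}(n)$ variables and entries of magnitude $K^{O(1)}$. Its subdeterminants thus have magnitude at most $K^{\mathrm{poly}(n)}$. Every integer solution satisfies $\mathbf v\ge\mathbf v^*$, so every solution minimising $\sum_iv_i$ has $\mathbf v=\mathbf v^*$. The result quoted above now bounds $\mathbf v^*$. ∎

**Proof of Theorem 10.** We allow ourselves to write terms that are affine in the unguarded variables, with arbitrary integer polynomials in the guarded variables as coefficients. Such a term can be made limit-linear without adding strata. To do so, multiply it out and give each monomial its own fresh variable, which the body equates to the relevant unguarded variable or to 1.

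Let $\mathcal P$ have depth $d$, and let $c$ be as in Lemma 9. For a dataset with $n$ objects, let $h$ be the maximum of 3 and the squares of the integers in the dataset. Put

$$G=h^{cn^c},\qquad W=G^2.$$

All finite true values have magnitude less than $G$, and $2G<W$. We decode a digit $u\in\{0,\dots,W-1\}$ as the value

$$-\infty\ \text{ if }u=0,\qquad u-G\ \text{ if }0<u<2G,\qquad+\infty\ \text{ if }u\ge2G.$$

The *weight* of a cell is $W^i$, where $i$ is the number of later cells of the same grade. An integer $z\ge0$ assigns the digit $\lfloor z/w\rfloor\bmod W$ to the cell of weight $w$. Let $z_j$ be the integer whose base-$W$ digits encode the true values of grade $j$, using $2G$ for $+\infty$.

Decoding is strictly increasing on $\{0,\dots,2G\}$. So every $z$ with $0\le z<z_j$ decodes to a vector that is lexicographically smaller than the true one. By Lemma 3, with the lower grades at their true values,

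$$z_j\text{ is the least }z\ge0\text{ whose vector violates no rule of grade }j.\tag{5}$$

We now describe the new program. It keeps the ordinary facts of $\mathcal P$, and all its limit predicates are $\mathsf{max}$.

*Stratum 1.* Positive rules define the first tuple, the last tuple and the lexicographic successor for tuples of any fixed length. Suppose that $\theta(\mathbf x,\mathbf y)$ links consecutive positions in such an enumeration. The rules

$$\begin{aligned}
U(\mathbf x,m)\wedge\theta(\mathbf x,\mathbf y)&\to U'(\mathbf y,3\times m),\\
U(\mathbf x,m)\wedge\theta(\mathbf x,\mathbf y)\wedge E(\mathbf x',s)&\to U'(\mathbf y,s\times s\times m)\qquad(E\in\Sigma\text{ ordinary})
\end{aligned}$$

multiply a positive limit value by exactly $h$. By running through all $c$-tuples once for each of $c$ predicates, we obtain a chain of $cn^c$ such steps, which multiplies by $G$. Two consecutive chains multiply by $W$.

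Starting from 1, we thus define predicates $\mathit{bound}$ and $\mathit{base}$ with limit values $G$ and $W$. For each limit predicate $B$ of $\mathcal P$, we also define $\mathit{wt}_B$ so that its limit value at $\mathbf o$ is the weight of $(B,\mathbf o)$. The last cell of each grade gets weight 1. Two chains, carrying the tuple of the cell in extra arguments, lead from the weight of each cell to that of its predecessor.

In all later rules, $G$ and $W$ are variables guarded by $\lceil\mathit{bound}(G)\rceil$ and $\lceil\mathit{base}(W)\rceil$. We leave these guards implicit.

*Stratum $j+1$, for $1\le j\le d$.* This stratum contains the following rules, where $B$ ranges over the limit predicates of grade $j$, and $\chi$ ranges over a finite set of conjunctions described below:

$$\begin{aligned}
&\to\mathit{code}_j(0),\\
\mathit{code}_j(z)\wedge(0\le z)\wedge\chi&\to\mathit{code}_j(z+1),\\
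\mathit{code}_j(z)\wedge\lceil\mathit{wt}_B(\mathbf x,w)\rceil\wedge(w\times q\le z)&\to\mathit{hi}_B(\mathbf x,q),\\
\mathit{code}_j(z)\wedge\lceil\mathit{wt}_B(\mathbf x,w)\rceil\wedge(W\times w\times q\le z)&\to\mathit{lo}_B(\mathbf x,W\times q).
\end{aligned}$$

We show by induction on $j$ that $\mathit{code}_j$ has limit value $z_j$. It then follows that $\mathit{hi}_B$ and $\mathit{lo}_B$ have limit values $\lfloor z_j/w\rfloor$ and $W\lfloor z_j/(Ww)\rfloor$ at a cell of weight $w$. Their difference is the digit of that cell.

The conjunctions $\chi$ express that $z$ violates a rule. For each rule of grade $j$ with a limit head, take the conjunction of its body and its negated head, and transform it as follows.

1. For each limit atom $B(\mathbf s,s')$, obtain an expression $u$ for the digit of its cell, using fresh variables. If $\rho(B)<j$, add the conjuncts $\lceil\mathit{hi}_B(\mathbf s,q)\rceil$ and $\lceil\mathit{lo}_B(\mathbf s,q')\rceil$, and let $u$ stand for $q-q'$. If $\rho(B)=j$, let $u$ be a variable and add
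$$\lceil\mathit{wt}_B(\mathbf s,w)\rceil\wedge(z\doteq W\times w\times y+w\times u+y')\wedge(0\le u<W)\wedge(0\le y'<w).$$
2. In the coefficients of the original rule, replace the variables guarded by predicates of lower grades according to (3), with $u-G$ in place of $v$ for the corresponding digit $u$.
3. Replace each original limit atom $B(\mathbf s,s')$ by
$$(2G\le u)\vee\bigl((0<u)\wedge(\varepsilon_Bs'\le u-G)\bigr).$$
4. Put the resulting Boolean combination of comparisons into disjunctive normal form, writing negated comparisons as comparisons. Each disjunct, together with the added conjuncts and the original object and ordinary literals, is one conjunction $\chi$.

After the second step, coefficients involve only $G$, $W$, weights, variables of positive ordinary literals, and values of $\mathit{hi}$ and $\mathit{lo}$ from lower strata. All of these are guarded, so the rules are limit-linear. Every object variable still occurs in a positive literal, and only predicates of lower strata are negated.

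By the induction hypothesis, the digits read for lower grades are correct. Hence, for $z\ge0$, some $\chi$ is satisfiable exactly when the vector of $z$ violates a rule of grade $j$. By (5), the counter advances from each $z$ with $0\le z<z_j$, but not from $z_j$. Its limit value is therefore $z_j$.

*Stratum $d+2$.* Program $\mathcal P$ accepts exactly when the digit of its $\mathit{goal}$ cell is nonzero. We therefore add the rule

$$\lceil\mathit{hi}_{\mathit{goal}}(q)\rceil\wedge\lceil\mathit{lo}_{\mathit{goal}}(q')\rceil\wedge(q'<q)\to\mathit{goal}.$$

The resulting program does not depend on the dataset, has $d+2$ strata, and is equivalent to $\mathcal P$ on ordered weighted datasets. ∎

**Proof of Proposition 12.** By Theorem 10, it suffices to give a program of depth 2. Up to renaming, only finitely many of the datasets in question have one object. Rules of depth 1 can recognise each of them, so we assume $n\ge2$.

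We use three facts from [Kaminski et al., 2018, Section 4 and its appendix].

- Acceptance by a fixed program is in $\Delta_2^{\mathrm P}$.
- The problem OddMinSAT, a variant of a problem of Krentel [1988], is $\Delta_2^{\mathrm P}$-complete. It asks whether $x_0$ is true in the lexicographically least satisfying assignment of a satisfiable formula over $x_N,\dots,x_0$.
- A fixed program $\mathcal P_{\mathit{modd}}$ solves OddMinSAT, given object facts that describe the formula and an ordinary fact $\mathit{shift}(x_i,2^i)$ for each variable. The only variable in its coefficients is the numeric argument of $\mathit{shift}$.

In grade 1, repeated doubling defines a $\mathsf{max}$ predicate $\mathit{pow}$ with limit value $2^i$ at the $i$-th tuple of objects, counting from 0, for tuples of a sufficiently large fixed length.

All remaining rules have grade 2. Bit $i$ of an input integer $v\ge0$ is set exactly when

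$$\lceil\mathit{pow}(\mathbf x,s)\rceil\wedge(v\doteq2\times s\times m+s+m')\wedge(0\le m'<s)$$

is satisfiable for the $i$-th tuple $\mathbf x$. Negative integers are handled through $-v$. We can thus encode the presence, signs and bits of all input integers by object facts.

On this ordered structure, the query is in $\Delta_2^{\mathrm P}$, and so reduces to OddMinSAT in polynomial time. Plain stratified Datalog captures polynomial time on ordered structures [Dantsin et al., 2001]. It can therefore compute the resulting formula, with subformulas named by tuples and $x_i$ named by the $i$-th tuple. Finally, run $\mathcal P_{\mathit{modd}}$ on tuples, replacing each literal over $\mathit{shift}$ by $\lceil\mathit{pow}(\mathbf x,s)\rceil$ together with a test that $\mathbf x$ names a variable. Every variable of a coefficient is then guarded by $\mathit{pow}$, so the program has depth 2. ∎
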